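# k-center Clustering with Outliers in MapReduce and Streaming, by a Single Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceccarello, Pietracaprina and Pucci gave a deterministic 2-round MapReduce algorithm that computes a $(3+\varepsilon)$-approximation for $k$-center with $z$ outliers, with small local memory in metrics of small doubling dimension. The core of their proof is an inductive charging argument for a greedy routine. We give a self-contained proof for the same algorithm in which that argument is replaced by one count, made after the routine has stopped. It uses no induction, no ordering of the optimal clusters and no charging. The same count yields their Streaming theorem. As an independent complement, we show that a different, slower second round attains ratio $2+\varepsilon$ within the same memory.

## 1 Introduction

Given a set $S$ of $n$ points in a metric space, the *$k$-center problem with $z$ outliers* asks for $k$ centers in $S$ and the least radius within which they cover all but $z$ points. When $S$ does not fit on one machine, a standard strategy is to compress it into a small weighted *coreset* and run a sequential algorithm on the coreset. Ceccarello, Pietracaprina and Pucci [4] showed that in doubling metrics this adds only $\varepsilon$ to the ratio 3 of the sequential greedy algorithm. This paper gives a simpler proof of their result.

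### 1.1 Related work

For $z=0$, Gonzalez [9] and Hochbaum and Shmoys [11] obtained the ratio 2, which is optimal unless P = NP. For general $z$, Charikar et al. [8] proved that greedily choosing heavy balls gives the ratio 3. Their proof orders the optimal clusters and inductively charges their points to covered points. Malkomes et al. [12] adapted this proof to weighted coresets, and [4, Lemma 5] refines it further. De Berg, Biabani and Monemizadeh [2] later improved the dependence of the memory on $z$, using the greedy algorithm as a black box.

The closest work, and the shortest earlier analysis of the greedy algorithm that we know, is due to Anegg, Vargas Koch and Zenklusen [1, Lemma 5], who treat general matroid constraints. They order the optimal centers, exchange them for greedy centers one at a time, and prove by induction that each intermediate solution covers enough weight. Both the charging proofs and the exchange proof ask whether a greedy ball touches an optimal cluster, and we borrow this distinction from them.

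The ratio 2 with outliers was reached through linear programming by Chakrabarty, Goyal and Krishnaswamy [5] and by Harris et al. [10]. The greedy algorithm is still listed as the combinatorial benchmark in [1, 3].

### 1.2 Our contribution

We reprove the main result of [4], their Theorem 2, for the same algorithm and parameters. The argument fits in a few lines. Suppose that $q$ of the $k$ greedy balls contain only outliers, and that the optimal cluster with the most uncovered points at the end has $\beta$ of them. Each of the other $k-q$ balls eliminates a different cluster, so at most $q\beta$ non-outliers remain. Every greedy ball has at least $\beta$ points, so at most $z-q\beta$ outliers remain. The total is at most $z$.

The earlier proofs pair each greedy step with an optimal cluster and carry an inequality through all the steps. Comparing every ball with the single number $\beta$ removes the pairing, the intermediate solutions and the induction. The coreset construction and its pigeonhole analysis come from [4, 9]; we only merge them into one argument. The complete proof consists of Lemmas 1–3 and the short proof of Theorem 2.

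We also derive the other two theorems of [4], on $k$-center without outliers and on Streaming, and we give a $(2+\varepsilon)$-approximate variant on which none of these proofs depends.

**Organization of the paper.** Section 2 fixes notation. Sections 3 and 4 treat MapReduce and Streaming, respectively, and Section 5 concludes.

## 2 Preliminaries

Let $r^*$ be the optimal radius, and fix an optimal solution. It consists of centers $o_1,\dots,o_k\in S$ and a partition
$$S=C_1\cup\dots\cup C_k\cup Z,\qquad |Z|\le z,$$
in which every point of the *cluster* $C_j$ is within $r^*$ of $o_j$. Each cluster has diameter at most $2r^*$. Our algorithms may return fewer than $k$ centers, since adding arbitrary ones does no harm.

The metric space has *doubling dimension* $D$ if every ball is covered by at most $2^D$ balls of half its radius. For $t\ge1$, let $N(t)$ be the least integer such that every ball, of any radius $r$, is covered by $N(t)$ balls of radius $r/t$. Repeated halving gives
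$$N(t)\le t^D\ \text{ if $t$ is a power of two},\qquad N(t)\le(2t)^D\ \text{ for all } t\ge 1. \tag{1}$$
The paper [4] omits this rounding and writes $t^D$ for all $t$. Thus our $N(24/\varepsilon)$ is the quantity written there as $(24/\varepsilon)^D$. The remark after Corollary 1, and Theorem 3, give the literal bound $(24/\varepsilon)^D$ for every $\varepsilon$.

The algorithm GMM [9], run on a set $Y$, selects an arbitrary point and then repeatedly selects a point farthest from those already selected, stopping if $Y$ is exhausted. Let $\rho_m(Y)$ be the largest distance from a point of $Y$ to the first $m$ selected points. It is nonincreasing in $m$, and is $0$ for $m\ge|Y|$.

**Lemma 1.** *If $Y$ is covered by $m$ sets of diameter at most $\Delta$, then $\rho_m(Y)\le\Delta$.*

*Proof.* If $\rho_m(Y)>0$, the first $m+1$ selected points are pairwise at distance at least $\rho_m(Y)$. Two of them lie in the same set. ∎

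### 2.1 Computational frameworks

In a MapReduce round, the data are distributed among reducers that work independently. We write $M_L$ for the local memory of a reducer, and call the total over all reducers the aggregate memory. A 1-pass Streaming algorithm reads $S$ once, using a limited working memory. A point, a distance or an $O(\log n)$-bit integer takes constant space.

## 3 MapReduce algorithms

All the algorithms share the first round of [4], which has a parameter $\hat\varepsilon\in(0,1]$ and does not use $D$. Split $S$ into $\ell$ parts $S_i$ of equal size. Run GMM on each $S_i$ up to the first $\tau\ge k+z$ such that
$$\rho_\tau(S_i)\le(\hat\varepsilon/2)\,\rho_{k+z}(S_i),$$
and let $T_i$ be the set of selected points. The *proxy* $p(s)$ of $s\in S_i$ is a nearest point of $T_i$. The coreset is $T=\bigcup_iT_i$, with weights $w_t=|p^{-1}(t)|$. For $B\subseteq T$ we write $w(B)=\sum_{t\in B}w_t$. In the second round, one reducer receives the weighted set $T$.

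**Lemma 2.** *We have $d(s,p(s))\le\hat\varepsilon r^*$ for all $s\in S$, and $|T|\le\ell(k+z)N(4/\hat\varepsilon)$.*

*Proof.* Let $\rho=\rho_{k+z}(S_i)$. The set $S_i$ is covered by the $k$ clusters and at most $z$ singletons, so $\rho\le2r^*$ by Lemma 1. The stopping rule now gives the first claim.

The set $S_i$ is also covered by $k+z$ balls of radius $\rho$, hence by $h=(k+z)N(4/\hat\varepsilon)$ sets of diameter at most $\hat\varepsilon\rho/2$. By Lemma 1, the stopping rule is met by step $h$. ∎

The first round needs local memory $O(n/\ell)$, and each second round below needs $O(|T|)$. Since $T\subseteq S$, the aggregate memory is always linear.

### 3.1 MapReduce algorithm for $k$-center

For $z=0$, take $\hat\varepsilon=\varepsilon$ and let the second round run $k$ steps of GMM on $T$.

**Theorem 1** ([4, Theorem 1]). *For $0<\varepsilon\le1$, this algorithm is a $(2+\varepsilon)$-approximation for $k$-center, with $M_L=O(n/\ell+\ell kN(4/\varepsilon))$ and linear aggregate memory.*

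*Proof.* The $k$ clusters cover $T$, so $\rho_k(T)\le2r^*$ by Lemma 1. Lemma 2 bounds $|T|$ and places every point of $S$ within $\varepsilon r^*$ of $T$. ∎

### 3.2 MapReduce algorithm for $k$-center with $z$ outliers

The second round uses the following routine of [4], which breaks ties by a fixed rule.

> **OutliersCluster**$(T,k,r,\hat\varepsilon)$. Start with $T'=T$ and $X=\emptyset$. Repeat $k$ times, or until $T'=\emptyset$:
>
> 1. For $t\in T$, let $B_t=\{v\in T' : d(v,t)\le(1+2\hat\varepsilon)r\}$.
> 2. Add to $X$ a point $x\in T$ that maximizes $w(B_x)$.
> 3. Delete from $T'$ all points within $(3+4\hat\varepsilon)r$ of $x$.

Call $r$ *successful* if $w(T')\le z$ at the end, and let $r_{\min}$ be the least successful radius. The reducer finds a successful $r\le(1+\delta)r_{\min}$, where $\delta=\hat\varepsilon/(3+4\hat\varepsilon)$, and outputs the corresponding set $X$.

Our proof applies to any search with this guarantee, including that of [4]. For completeness, note that the run changes only when $(1+2\hat\varepsilon)r$ or $(3+4\hat\varepsilon)r$ reaches a distance between points of $T$, zero included. So $r_{\min}$ is one of $O(|T|^2)$ values, which can be tried in turn in polynomial time and $O(|T|)$ space.

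**Lemma 3.** *Every $r\ge r^*$ is successful.*

*Proof.* Say that $s\in S$ is *uncovered* as long as $p(s)\in T'$, and let $U$ be the set of points uncovered at the end. Then $|U|=w(T')$. We may assume $U\neq\emptyset$, so that $k$ iterations take place. Let $x_i$ be the center chosen in iteration $i$, and let $A_i=p^{-1}(B_{x_i})$ in that iteration. The points of $A_i$ become covered in iteration $i$, so $A_1,\dots,A_k,U$ are pairwise disjoint. Put $\beta=\max_j|C_j\cap U|$. Lemma 2 and the triangle inequality give two facts.

(a) *Every $A_i$ has at least $\beta$ points.* The proxies of $C_j\cap U$ are never deleted, and they lie within $(1+2\hat\varepsilon)r^*$ of $p(o_j)$. So in every iteration $w(B_{p(o_j)})\ge|C_j\cap U|$, and the chosen ball is at least as heavy.

(b) *If $A_i$ meets $C_j$, then all of $C_j$ is covered after iteration $i$.* Indeed, for $v\in A_i\cap C_j$ and $u\in C_j$,
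$$d(x_i,p(u))\le d(x_i,p(v))+d(p(v),p(u))\le(1+2\hat\varepsilon)r+(2+2\hat\varepsilon)r^*\le(3+4\hat\varepsilon)r.$$

Let $q$ be the number of indices $i$ with $A_i\subseteq Z$. Each of the other $k-q$ sets $A_i$ meets a cluster. By (b), these clusters are distinct and disjoint from $U$, so at most $q$ clusters meet $U$. By (a), at least $q\beta$ points of $Z$ lie outside $U$. Therefore
$$|U|=|U\setminus Z|+|U\cap Z|\le q\beta+(z-q\beta)=z.\qquad∎$$

**Theorem 2** ([4, Theorem 2]). *Let $0<\varepsilon\le1$ and $\hat\varepsilon=\varepsilon/6$. The above deterministic 2-round algorithm is a $(3+\varepsilon)$-approximation for $k$-center with $z$ outliers, with linear aggregate memory and*
$$M_L=O\big(n/\ell+\ell(k+z)N(24/\varepsilon)\big).$$
*In the notation of [4], this is $M_L=O(n/\ell+\ell(k+z)(24/\varepsilon)^D)$.*

*Proof.* By Lemma 3, the radius used is at most $(1+\delta)r^*$. Since it is successful, all but $z$ points of $S$ have their proxy within $(3+4\hat\varepsilon)(1+\delta)r^*=(3+5\hat\varepsilon)r^*$ of $X$. By Lemma 2, these points are within $(3+6\hat\varepsilon)r^*=(3+\varepsilon)r^*$ of $X$, and $|T|\le\ell(k+z)N(24/\varepsilon)$. ∎

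Choosing $\ell=\Theta(\sqrt{n/(k+z)})$ gives the following.

**Corollary 1.** *Local memory $O(\sqrt{n(k+z)}\,N(24/\varepsilon))$ suffices. For constant $\varepsilon$ and $D$, this is $O(\sqrt{n(k+z)})$.*

**Remark.** If $D$ is known, the rounding in (1) costs nothing. Run GMM on each $S_i$ for $(k+z)\lfloor(24/\varepsilon)^D\rfloor\ge(k+z)N(12/\varepsilon)$ steps. Since $k+z$ balls of radius $r^*$ cover $S$, Lemma 1 gives $d(s,p(s))\le\varepsilon r^*/6$. The rest of the proof is unchanged.

#### 3.2.1 Higher accuracy through reordering

A different second round improves the ratio and meets the literal bound $(24/\varepsilon)^D$ without knowing $D$. Its running time is polynomial, but much larger than that of the greedy routine.

We group points as in [11], following an order of priority. In [5, 10] the priorities come from a linear program, and Chakrabarty and Negahbani [6] find them by the ellipsoid method, deriving a cut from each failed grouping. We feed such cuts to the perceptron rule instead, and use Novikoff's convergence argument [13]. This needs only linear space. We are not aware of an earlier use of this combination. Below, $e_t\in\mathbb R^T$ is the unit vector of $t$.

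> **Reorder**$(T,k,\Delta)$. Start with the score vector $a=0\in\mathbb Z^T$. Repeat $2n^2|T|+1$ times:
>
> 1. Partition $T$ afresh into groups. While ungrouped points remain, make one of highest score a *leader*, and let its group consist of all ungrouped points within $\Delta$ of it. Write $\lambda(t)$ for the leader of $t$.
> 2. If some $k$ or fewer groups have total weight at least $n-z$, return their leaders.
> 3. Otherwise add $g=\sum_{t\in T}w_t(e_t-e_{\lambda(t)})$ to $a$.

The test in step 2 only needs to examine the heaviest groups. Let $\Delta^*$ be the largest diameter of a set $p(C_j)$.

**Lemma 4.** *For $\Delta\ge\Delta^*$, Reorder returns a set of centers.*

*Proof.* Let $I=p(S\setminus Z)$, so that $w(I)\ge n-z$. Leaders are pairwise more than $\Delta$ apart, so each $p(C_j)$ contains at most one, and $I$ contains at most $k$. Whenever step 3 is reached, the groups led from $I$ therefore have total weight at most $n-z-1$. Moreover, $a_t\le a_{\lambda(t)}$ for all $t$, and $w(T)=n$. These three facts give, respectively,
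$$\langle g,\mathbf 1_I\rangle\ge1,\qquad\langle g,a\rangle\le0,\qquad\|g\|_2^2\le2n^2.$$
After $m$ updates we thus have $\langle a,\mathbf 1_I\rangle\ge m$ and $\|a\|_2^2\le2mn^2$. By Cauchy–Schwarz, $m^2\le2mn^2|T|$, so there are at most $2n^2|T|$ updates. ∎

**Theorem 3.** *For $0<\varepsilon\le1$, there is a deterministic polynomial-time 2-round MapReduce algorithm, not using $D$, that is a $(2+\varepsilon)$-approximation for $k$-center with $z$ outliers, with $M_L=O(n/\ell+\ell(k+z)(24/\varepsilon)^D)$ and linear aggregate memory.*

*Proof.* Take $\hat\varepsilon=\varepsilon/3$. Run Reorder for every distance $\Delta$ between points of $T$, zero included, and keep the output for the least $\Delta$ that yields one. Since $\Delta^*$ is such a distance, Lemmas 4 and 2 give $\Delta\le\Delta^*\le(2+2\hat\varepsilon)r^*$. So all but $z$ points of $S$ are within $\Delta+\hat\varepsilon r^*\le(2+\varepsilon)r^*$ of the output.

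The scores have $O(\log n)$ bits, so the second round uses $O(|T|)$ space. Finally, $|T|\le\ell(k+z)N(12/\varepsilon)\le\ell(k+z)(24/\varepsilon)^D$ by Lemma 2 and (1). ∎

## 4 Streaming algorithm for $k$-center with $z$ outliers

The approximation guarantee of Section 3.2 uses only that $T\subseteq S$, that the weights count proxies, and that $d(s,p(s))\le\hat\varepsilon r^*$. As in [4], we assume that $D$ is known and build such a coreset by a weighted form of the doubling algorithm of Charikar et al. [7]. Let $\hat\varepsilon=\varepsilon/6$ and
$$\tau=(k+z)\lfloor(96/\varepsilon)^D\rfloor\ge(k+z)N(8/\hat\varepsilon).$$

Start with $T=\emptyset$ and $\phi=0$. An arriving point takes as its proxy a point of $T$ within distance $\phi$, if there is one. Otherwise it joins $T$ as its own proxy.

Whenever $|T|=\tau+1$, perform a *merge*. Set $\phi=2\mu$, where $\mu$ is the least distance between distinct points of $T$, and keep a maximal subset of $T$ whose points are pairwise more than $\phi$ apart. Each discarded point passes the points it represents to a kept point within $\phi$ of it. The closest pair cannot both be kept, so $|T|\le\tau$ again. Only $T$, its weights and $\phi$ are stored.

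**Lemma 5.** *At the end of the stream, $d(s,p(s))\le\hat\varepsilon r^*$ for all $s\in S$.*

*Proof.* The points of $T$ are always pairwise more than $\phi$ apart, so a merge at least doubles $\phi$. A merge moves each proxy by at most the new value of $\phi$. Hence the bound $d(s,p(s))\le2\phi$, which holds when $s$ arrives, is preserved.

The set $S$ is covered by $k+z$ balls of radius $r^*$, and thus by $\tau$ sets of diameter at most $\hat\varepsilon r^*/4$. At each merge, two of the $\tau+1$ points lie in the same set, so $2\phi=4\mu\le\hat\varepsilon r^*$. ∎

**Theorem 4** ([4, Theorem 3]). *For $0<\varepsilon\le1$, there is a deterministic 1-pass $(3+\varepsilon)$-approximation algorithm for $k$-center with $z$ outliers with working memory $O((k+z)(96/\varepsilon)^D)$.*

*Proof.* At the end of the stream, run the second round of Section 3.2 on $T$. The proofs of Lemma 3 and Theorem 2 apply, with Lemma 5 in place of Lemma 2. The memory used is $O(\tau)$. ∎

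Using the second round of Theorem 3 instead gives ratio at most $2+\varepsilon$ within the same memory.

## 5 Conclusions

The MapReduce and Streaming theorems of [4] follow from a pigeonhole bound for the coreset and one count for the greedy routine: the non-outliers that it misses are no more numerous than the outliers that it covers. Reordering lowers the ratio to $2+\varepsilon$ in the same space. It would be interesting to reach that ratio with a running time comparable to the greedy routine's.

## References

[1] G. Anegg, L. Vargas Koch, R. Zenklusen. A simple combinatorial algorithm for robust matroid center. arXiv:2211.03601, 2022.

[2] M. de Berg, L. Biabani, M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

[3] R. Bhardwaj, R. Dabas, N. Gupta. OverclusterDRG: a deterministic, LP-free heuristic for robust $k$-center. arXiv:2611.18931, 2026.

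[4] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. arXiv:1802.09205, 2018.

[5] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. *ICALP*, 2016.

[6] D. Chakrabarty, M. Negahbani. Generalized center problems with outliers. *ACM Trans. Algorithms* 15(3), 2019.

[7] M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.* 33(6), 2004.

[8] M. Charikar, S. Khuller, D. M. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

[9] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[10] D. G. Harris, T. Pensyl, A. Srinivasan, K. Trinh. A lottery model for center-type problems with outliers. *ACM Trans. Algorithms* 15(3), 2019.

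[11] D. S. Hochbaum, D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* 33(3), 1986.

[12] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, B. Moseley. Fast distributed $k$-center clustering with outliers on massive data. *NIPS*, 2015.

[13] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
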